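# A converse to the nonsmooth maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider fixed-time optimal control problems with Lipschitz data, a closed endpoint set and no state constraints. We prove that if every multiplier for the Euler form of the adjoint equation satisfies the Weierstrass condition strictly and uniformly, then large control variations can be removed from any nearby admissible process while its cost decreases. A weak local minimum with this property is therefore a strong one, with no second-order or normality hypothesis. For continuous data and controls, a finite positive radius of optimality is a distance at which some multiplier fails the strict Weierstrass condition. For bounded velocities and arbitrary multiplier sets, we characterize by small variations the minima that grow linearly in the large ones. Two examples show that the Euler form cannot be replaced by the usual adjoint inclusion, nor "every multiplier" by "some multiplier".

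**Keywords:** optimal control, maximum principle, nonsmooth analysis, Weierstrass condition, sufficient conditions.

## 1. Introduction

### The question

The maximum principle draws stronger conclusions from stronger kinds of local minimum. In the stratified form of Clarke (2005), optimality against variations of size up to $R$ yields the Weierstrass condition up to $R$. Clarke and de Pinho (2009) proved that this remains true when the usual adjoint inclusion gives way to the Euler form of de Pinho and Vinter (1995). We ask whether the Weierstrass condition is all that separates one kind of local minimum from another. The answer depends on which adjoint equation is used.

Write $e(x)=(x(a),x(b))$. The problem (P) is to minimize $\ell(e(x))$ subject to $e(x)\in S$ and
$$x'(t)=f(t,x(t),u(t)),\qquad u(t)\in U(t)\quad\text{a.e. }t\in[a,b].$$
Here $x(t)\in\mathbb R^n$, the function $f$ and the graph of $U$ are $\mathcal L\times\mathcal B$-measurable, $S$ is closed, and $\ell$ is locally Lipschitz. A pair $(x,u)$ satisfying the displayed relations is a *process*; it is *admissible* if $e(x)\in S$. We fix an admissible process $(x_*,u_*)$, of cost $\ell_*$, and set
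$$d(x,u)=\|x-x_*\|_\infty+\int_a^b\min\{1,|u-u_*|\}\,dt,\qquad \nu(x)=\big(\ell(e(x))-\ell_*\big)_++d_S(e(x)),$$
$$\Delta(t,x,u)=f(t,x,u)-f(t,x,u_*(t)).$$

**Definition 1** Let $u_*(t)\in V(t)\subset U(t)$. The process $(x_*,u_*)$ is a **local minimum relative to $V$** if, for some $\epsilon>0$, it is optimal among the admissible processes with $u(t)\in V(t)$ a.e. and $d(x,u)<\epsilon$. It is a **strong local minimum** if, for some $\epsilon>0$, it is optimal among all admissible processes with $\|x-x_*\|_\infty<\epsilon$.

The main case is $V_\rho(t)=U(t)\cap B(u_*(t),\rho)$, with the closed ball. A local minimum relative to some $V_\rho$, $\rho>0$, is called **weak**. Radii are thus measured in the control space, as in Clarke and de Pinho (2010).

The following hypothesis is in force throughout. It concerns only the controls in or near $V$.

**(H)** The multifunction $V$ is measurable and closed-valued, and $V(t)\subset B(u_*(t),r)$ for a constant $r$. For some $\epsilon_0>0$ and some summable $k$, the function $f(t,\cdot,\cdot)$ is Lipschitz of rank $k(t)$ on $B(x_*(t),\epsilon_0)\times(V(t)+\epsilon_0B)$.

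### The Euler form of the adjoint equation

We write $\partial_L$ and $N^L$ for the limiting subdifferential and normal cone, and $\partial_C$ for the generalized gradient. Their calculus is in Rockafellar and Wets (1998) and Vinter (2000). For $u\in V(t)$ and $\delta\ge0$, let $\Omega(t,x,u,p,\delta)$ be the set of $\omega$ such that
$$(\omega,\xi)\in\partial_L\langle-p,f(t,\cdot,\cdot)\rangle(x,u)+\{0\}\times N^L_{V(t)}(u)\quad\text{for some }|\xi|\le\delta .$$

**Definition 2** A **multiplier** (relative to $V$) consists of a number $\lambda_0\ge0$ and an arc $p$, normalized by $\lambda_0+|(p(a),p(b))|=1$, that satisfy
$$(p(a),-p(b))\in\lambda_0\partial_L\ell(e(x_*))+N^L_S(e(x_*)),\tag*{[T]}$$
$$p'(t)\in\operatorname{co}\Omega(t,x_*(t),u_*(t),p(t),0)\quad\text{a.e.},\tag*{[EA]}$$
$$\langle p(t),\Delta(t,x_*(t),v)\rangle\le0\quad\forall v\in V(t),\ \text{a.e.}\tag*{[W]}$$

**Theorem 1** *(Clarke and de Pinho, 2009) A local minimum relative to $V$ has a multiplier.*

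This is their Theorem 4 for bounded control sets, with [EA] in the form reached in formula (4) of their proof. It results from applying Theorem 3.1.1 of Clarke (2005), with $R=+\infty$, to the Lipschitz inclusion
$$(x',y')\in\{(f(t,x,v),\,v-u_*(t)):v\in V(t)\}.$$
Since $V$ is bounded, the identity serves in place of their auxiliary map $\theta$.

Our [EA] implies the version written with $\partial_C$, so a hypothesis on all multipliers may be checked with that version. It differs from the usual adjoint inclusion (Clarke, 1976),
$$-p'(t)\in\partial_C\langle p(t),f(t,\cdot,u_*(t))\rangle(x_*(t)).\tag*{[A]}$$

### Earlier sufficiency results

The classical route to a strong minimum joins the strict Weierstrass condition to a positive second variation. See Hestenes (1966), Milyutin and Osmolovskii (1998), who allow many multipliers, Bonnans, Dupuis and Pfeiffer (2014), and, for multiple integrals, Grabovsky and Mengesha (2009). Zeidan (1984) treats nonsmooth problems through Hamilton–Jacobi inequalities. For bang-bang controls, Agrachev, Stefani and Zezza (2002) and Maurer and Osmolovskii (2004) assume the positivity of a finite-dimensional quadratic form.

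Closer to our purpose are the theorems that pass directly from weak minimality to minimality in a larger neighborhood. Those of Brezis and Nirenberg (1993), Taheri (2001) and Bedford (2014) concern integral functionals under smoothness and convexity-type hypotheses. We know of no such theorem for nonsmooth, nonconvex control problems with general endpoint constraints.

### The removal theorem

Our basic result does not assume that $(x_*,u_*)$ is optimal in any sense.

**Definition 3** A **disturbed process** is a triple $(x,u,w)$ with $w\in L^1$, $u(t)\in V(t)$ and $x'=f(t,x,u)+w$ a.e. The disturbance $w$ is **$c$-unfavorable** if every multiplier satisfies $\langle p(t),w(t)\rangle\le-c|w(t)|$ a.e.

**Theorem 2** *Let $0<\eta<c$. There exist $\epsilon,C>0$ with the following property. Let $(x,u,w)$ be a disturbed process with $w$ $c$-unfavorable, let $s\in S$, and suppose that*
$$d(x,u)+\|w\|_1+|s-e(x_*)|<\epsilon .$$
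*Then for each $z\in\mathbb R^{2n}$ with $|z|\le\eta\|w\|_1$ there are a process $(\tilde x,\tilde u)$ with $\tilde u(t)\in V(t)$ a.e., and a point $\tilde s\in S$, such that*
$$e(\tilde x)-\tilde s=e(x)-s+z,\qquad \ell(\tilde s)\le\ell(s)-\eta\|w\|_1,$$
$$\|\tilde x-x\|_\infty+\|\tilde u-u\|_1+|\tilde s-s|\le C\|w\|_1 .$$

Take $e(x)\in S$, $s=e(x)$ and $z=0$. The theorem then says that an unfavorable disturbance can be deleted, the endpoint constraint restored exactly with controls in $V$, and the cost lowered. The statement is akin to directional metric regularity (Arutyunov and Izmailov, 2006; Gfrerer, 2013). For smooth data both the condition and the constant are exact.

**Proposition 1** *Let $f(t,\cdot,\cdot)$ and $\ell$ be continuously differentiable, and let $S$ be convex. Let $w_0\in L^1$ and $\eta>0$. Suppose that, for some $\epsilon$ and $C$, the conclusion of Theorem 2 holds for all disturbances $\tau1_Aw_0$, with $\tau>0$ and $A$ measurable. Then $w_0$ is $\eta$-unfavorable.*

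### From weak to strong minima

**Definition 4** The **strict Weierstrass condition outside $V$** holds if there are $c,\epsilon_1>0$ such that, for every multiplier and almost every $t$,
$$\langle p(t),\Delta(t,x,u)\rangle\le-c\big(1+|\Delta(t,x,u)|\big)\qquad\forall x\in B(x_*(t),\epsilon_1),\ u\in U(t)\setminus V(t).\tag*{[SW]}$$

**Theorem 3** *Let $(x_*,u_*)$ be a local minimum relative to $V$, and let* [SW] *hold.*

*(a) There are $\epsilon,\eta>0$ such that every admissible process with $d(x,u)<\epsilon$ satisfies*
$$\ell(e(x))\ge\ell_*+\eta\int_{\{t:\,u(t)\notin V(t)\}}\big(1+|\Delta(t,x,u)|\big)\,dt .$$

*(b) If, for some multiplier, equality in* [W] *occurs only at $v=u_*(t)$ for almost every $t$, then $(x_*,u_*)$ is a strong local minimum.*

*(c) Suppose that $\ell(e(x))-\ell_*\ge\phi(d(x,u))$ for the admissible processes with controls in $V$ and $d$ small, where $\phi\ge0$ is nondecreasing. Then, for some $\eta>0$, all admissible processes with $d$ small satisfy $\ell(e(x))-\ell_*\ge\min\{\phi(d/2),\eta d\}$.*

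No regularity or growth is assumed for the controls outside $V$, beyond [SW] itself. The minimum may be nonstrict, abnormal, or degenerate to any order.

The hypotheses simplify when $f$ and $u_*$ are continuous and $U$ is a fixed compact set, because the set of multipliers is compact (Lemma 1). In that case, *a local minimum relative to $V_\rho$ is strong as soon as, for each of its multipliers and each $t$, the function $\langle p(t),f(t,x_*(t),\cdot)\rangle$ attains its maximum over $U$ only at $u_*(t)$.*

Here is an application with unbounded controls. As usual, an integral cost is treated as an additional state.

**Corollary 1** *Consider the cost $\ell(e(x))+\int_a^bL(t,x,u)\,dt$, with $x'=g(t,x)+G(t,x)u$ and $U$ a fixed closed convex set. Let $g,G,L$ be continuous, and locally Lipschitz in $(x,u)$ uniformly in $t$, and let $L$ be strictly convex in $u$. If $u_*$ is bounded, $(x_*,u_*)$ is a weak local minimum, and no multiplier has $\lambda_0=0$, then $(x_*,u_*)$ is a strong local minimum.*

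The last hypothesis is automatic in the calculus of variations, where $x'=u\in\mathbb R^n$.

We next identify the **radius of optimality** $\rho_*$, the supremum of the $\rho$ for which $(x_*,u_*)$ is a local minimum relative to $V_\rho$.

**Theorem 4** *Let $f$ be continuous, and locally Lipschitz in $(x,u)$ uniformly in $t$. Let $U$ be a fixed closed set and $u_*$ be continuous. If $0<\rho_*<\infty$, there is a pair $(\lambda_0,p)$ which is a multiplier relative to every $V_\rho$ with $0<\rho<\rho_*$, and there are $t\in[a,b]$ and $u\in U$ with*
$$|u-u_*(t)|=\rho_*,\qquad\langle p(t),\Delta(t,x_*(t),u)\rangle\ge0 .$$

Thus a single multiplier satisfies the Weierstrass condition below the radius of optimality, and fails its strict form exactly at that radius.

### When the strict condition fails

Suppose that some multipliers satisfy [SW] and others do not. First-order data then cannot decide the question in general (see Section 4), but small variations still can. Let $\mathcal N(t)$ be the closed convex hull of
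$$\{(0,0)\}\cup\{(1,\Delta(t,x_*(t),u)):u\in U(t)\setminus V(t)\},$$
and consider, for $\delta\in(0,1]$, the system
$$x'=(1-\alpha)f(t,x,v)+\alpha x_*'+\beta,\qquad v\in V(t),\quad(\alpha,\beta)\in\delta\mathcal N(t).\tag{1}$$
The controls outside $V$ enter (1) linearly, with weight at most $\delta$ at each instant.

**Theorem 5** *Suppose that, for a constant $K$ and all $u\in U(t)$, the function $f(t,\cdot,u)$ is Lipschitz of rank $K$ on $B(x_*(t),\epsilon_0)$ and $|\Delta(t,x_*(t),u)|\le K$. Let $(x_*,u_*)$ be a local minimum relative to $V$. The following are equivalent.*

*(i) For some $\epsilon,\eta>0$, every process with $d(x,u)<\epsilon$ satisfies $\nu(x)\ge\eta\operatorname{meas}\{t:u(t)\notin V(t)\}$.*

*(ii) For some $\delta\in(0,1]$ and $\epsilon,\eta>0$, every solution of* (1) *with $d(x,v)+\|\alpha\|_1<\epsilon$ satisfies $\nu(x)\ge\eta\|\alpha\|_1$.*

*Either one implies that $(x_*,u_*)$ is a local minimum relative to $U$.*

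Condition [SW] also fails at a switching time, but Theorem 2 still applies there. Let $f=g_0(x)+ug_1(x)$, with $g_0,g_1$ of class $C^2$ and $U=[-1,1]$. Let $u_*$ alternate between $\pm1$, switching at $\tau_1<\dots<\tau_N$ in $(a,b)$. A *switching multiplier* is a nonzero pair $(\lambda_0,p)$, with $\lambda_0\ge0$, that satisfies [T] and the classical adjoint equation, and for which $\varphi=\langle p,g_1(x_*)\rangle$ vanishes at each $\tau_j$.

**Theorem 6** *Suppose that every switching multiplier satisfies $u_*\varphi>0$ on $[a,b]\setminus\{\tau_1,\dots,\tau_N\}$, and $\varphi'(\tau_j)\ne0$ for all $j$. Then $(x_*,u_*)$ is a strong local minimum if and only if it is locally optimal in the finite-dimensional problem whose only variables are $x(a)$ and the $N$ switching times.*

Theorem 2 and Proposition 1 are proved in Section 2, and the other results in Section 3.

## 2. Proof of Theorem 2

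The idea is to exchange the roles of cost and disturbance. We minimize the disturbance, subject to the constraint that the cost decreases, and show that the minimum is zero.

**A.** We begin with a closure property. It is here that the Euler form is needed, since [A] is not preserved when the control varies.

**Lemma 1** *Let $x_i\to x_*$ uniformly, let $u_i\to u_*$ in measure with $u_i(t)\in V(t)$, let $s_i\to e(x_*)$ in $S$, and let $\delta_i\to0$. Let $(\lambda_i,p_i)$ be normalized as in Definition 2, and suppose that*

- *$(p_i(a),-p_i(b))$ is within $\delta_i$ of $\lambda_i\partial_L\ell(s_i)+N_S^L(s_i)$;*
- *$p_i'\in\operatorname{co}\Omega(t,x_i,u_i,p_i,\delta_i)$ a.e.;*
- *$\langle p_i,f(t,x_i,v)-f(t,x_i,u_i)\rangle\le\delta_i$ for all $v\in V(t)$, a.e.*

*Then a subsequence converges uniformly to a multiplier. In particular, the set of multipliers is compact.*

*Proof.* We have $|p_i'|\le k|p_i|$, so the $p_i$ are uniformly bounded. Along a subsequence, $\lambda_i\to\lambda_0$, $p_i\to p$ uniformly, $p_i'\to p'$ weakly in $L^1$, and $u_i\to u_*$ a.e. The normalization, [T] and [W] pass to the limit.

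For fixed $t$, the multifunction $\Omega$ is locally bounded and has closed graph in $(x,u,p,\delta)$. This follows from the closed graphs of $\partial_L$ and $N^L$, together with the inclusion
$$\partial_L\langle-p_i,f\rangle\subset\partial_L\langle-p,f\rangle+k|p_i-p|B .$$
Hence $\operatorname{co}\Omega$ is upper semicontinuous, and Mazur's lemma gives [EA]. ∎

**B.** Composing with projections onto balls, we may assume that $f(t,\cdot,u)$ and $\ell$ are globally Lipschitz. This changes nothing near $x_*$.

Let $(x,u,w,s,z)$ be as in the theorem, and put $m_0=\|w\|_1$. We may suppose that $m_0>0$. Let $X$ be the set of triples $\xi=(y_a,v,\theta)$, where $y_a\in\mathbb R^n$, $v$ is a measurable selection of $V$, and $\theta:[a,b]\to[0,1]$ is measurable. After identifying points at zero distance, $X$ is complete for the metric
$$D(\xi,\bar\xi)=|y_a-\bar y_a|+\|v-\bar v\|_1+\int_a^b|\theta-\bar\theta|\,|w|\,dt .$$

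Let $y_\xi$ solve $y'=f(t,y,v)+\theta w$, $y(a)=y_a$, and define
$$m(\xi)=\int_a^b\theta|w|\,dt,\qquad s(\xi)=e(y_\xi)-e(x)+s-\Big(1-\frac{m(\xi)}{m_0}\Big)z .$$
By Gronwall's lemma, $y_\xi$, $m(\xi)$ and $s(\xi)$ are Lipschitz functions of $\xi$, with a constant depending only on $k$ and $\eta$. The set
$$X_0=\{\xi\in X:\ s(\xi)\in S,\ \ \ell(s(\xi))\le\ell(s)-\eta(m_0-m(\xi))\}$$
is therefore closed. It contains $\xi_0=(x(a),u,1)$.

Given $\kappa>0$, the principle of Ekeland (1974) provides $\bar\xi=(\bar y_a,\bar v,\bar\theta)\in X_0$ such that
$$D(\bar\xi,\xi_0)\le m_0/\kappa,\qquad\bar\xi\ \text{ minimizes }\ m+\kappa D(\cdot,\bar\xi)\ \text{ on }X_0 .\tag{2}$$
Write $\bar y=y_{\bar\xi}$ and $\bar s=s(\bar\xi)$. If $m(\bar\xi)=0$, then $(\bar y,\bar v)$ and $\bar s$ have all the required properties, with $C$ a fixed multiple of $1/\kappa$.

It therefore suffices to find $\kappa$ such that, with $\epsilon=\kappa^2$, we always have $m(\bar\xi)=0$. Suppose there is none. Then there is a sequence $\kappa\to0$, with corresponding data, for which $m(\bar\xi)>0$. We omit the index of the sequence. By (2), $D(\bar\xi,\xi_0)\le\kappa$. Hence $\bar y\to x_*$ uniformly, $\bar v\to u_*$ in measure, and $\bar s\to e(x_*)$.

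**C.** The minimization in (2) is a problem of type (P) that satisfies (H). Its control is $(v,\theta)\in V(t)\times[0,1]$. Its states are $y$ and two scalars $m,\sigma$, which vanish at $a$ and satisfy
$$m'=\theta|w|,\qquad\sigma'=|v-\bar v|+|\theta-\bar\theta|\,|w| .$$
Its cost is $m(b)+\kappa\sigma(b)+\kappa|y(a)-\bar y_a|$.

The remaining endpoint constraint says that the image of $(e(y),m(b))$ under an affine map lies in
$$\mathcal E=\{(s',\gamma):s'\in S,\ \gamma\ge\ell(s')\}.$$
The linear part of this map is $(e,m)\mapsto(e+mz/m_0,\ \eta m)$, which is invertible. Since $\ell$ is Lipschitz, each limiting normal to $\mathcal E$ at a point $(\bar s,\gamma)$ has the form $(\zeta,-\lambda)$, with
$$\lambda\ge0,\qquad\zeta\in\lambda\partial_L\ell(\bar s)+N^L_S(\bar s).\tag{3}$$

Apply Theorem 1 to this problem. Call the cost multiplier $\mu\ge0$, and let $p,q$ be the costates of $y,m$. The dynamics do not involve $m$ or $\sigma$. So $q$ is constant, and the costate of $\sigma$ is the constant $-\mu\kappa$. Transversality gives, for some $(\zeta,\lambda)$ as in (3),
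$$|(p(a),-p(b))-\zeta|\le\mu\kappa,\qquad-q=\mu+\langle\zeta,z\rangle/m_0-\eta\lambda .\tag{4}$$
The Euler inclusion, the sum rule and the maximization with respect to $v$ give, a.e.,
$$p'\in\operatorname{co}\Omega(t,\bar y,\bar v,p,\mu\kappa),\qquad\langle p,f(t,\bar y,v)-f(t,\bar y,\bar v)\rangle\le2r\mu\kappa\quad\forall v\in V(t).\tag{5}$$

**D.** We now use the maximization with respect to $\theta$. Since $m(\bar\xi)>0$, the set $Z$ on which $\bar\theta>0$ and $w\ne0$ has positive measure. Comparing $\bar\theta(t)$ with $0$, we find
$$\langle p,w\rangle+q|w|\ge-\mu\kappa|w|\quad\text{a.e. on }Z.$$
Put $\Lambda=\lambda+|(p(a),p(b))|$. By (4) and $|z|\le\eta m_0$, we have $-q\ge\mu-\eta(\Lambda+\mu\kappa)$. Hence, once $\kappa(1+\eta)\le1/2$,
$$\Big\langle p(t),\frac{w(t)}{|w(t)|}\Big\rangle\ge\frac\mu2-\eta\Lambda\quad\text{a.e. on }Z.\tag{6}$$

By (5) and Gronwall's lemma, $\|p\|_\infty\le e^{\|k\|_1}\Lambda$. Then (6) gives
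$$\mu\le2\big(e^{\|k\|_1}+\eta\big)\Lambda .$$
If $\Lambda$ were zero, $\mu$ and $p$ would vanish, and so would $\zeta$ and $q$ by (4). This contradicts nontriviality. We may therefore rescale so that $\Lambda=1$. The numbers $\mu$ are then bounded, and $\mu\kappa\to0$.

**E.** By (3)–(5), Lemma 1 applies. A subsequence of the pairs $(\lambda,p)$ converges uniformly to a multiplier $(\hat\lambda,\hat p)$ of $(x_*,u_*)$. Each $w$ is $c$-unfavorable, so (6) yields
$$-\eta\le\Big\langle p(t),\frac{w(t)}{|w(t)|}\Big\rangle\le-c+\|p-\hat p\|_\infty\quad\text{a.e. on }Z.$$
In the limit we get $c\le\eta$, a contradiction. Theorem 2 is proved. ∎

**F.** *Proof of Proposition 1.* Fix a multiplier, and put $\zeta=(p(a),-p(b))$. Here [EA] implies the classical adjoint equation.

Let $w=\tau1_Aw_0$ and $m=\|w\|_1$, and let $x$ be the disturbed trajectory with control $u_*$ and initial value $x_*(a)$. Take $s=e(x_*)$ and $z=-\eta m\zeta/|\zeta|$, or $z=0$ if $\zeta=0$. As $\tau\to0$, both $x$ and the resulting $(\tilde x,\tilde u,\tilde s)$ are within $O(m)$ of the reference.

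Integrate the derivatives of $\langle p,x-x_*\rangle$ and $\langle p,\tilde x-x_*\rangle$. Using [W] and dominated convergence, we obtain
$$\langle\zeta,e(x)-s\rangle=-\int_a^b\langle p,w\rangle\,dt+o(m),\qquad\langle\zeta,e(\tilde x)-s\rangle\ge o(m).$$
Since $\tilde s-s=e(\tilde x)-e(x)-z$, it follows that
$$\int_a^b\langle p,w\rangle\,dt+\eta m|\zeta|\le\langle\zeta,\tilde s-s\rangle+o(m).$$
By [T] and the convexity of $S$,
$$\langle\zeta,\tilde s-s\rangle\le\lambda_0\big(\ell(\tilde s)-\ell(s)\big)+o(m)\le-\lambda_0\eta m+o(m).$$
Recall that $\lambda_0+|\zeta|=1$. Dividing by $\tau$ and letting $\tau\to0$, we get $\int_A\langle p,w_0\rangle\le-\eta\int_A|w_0|$ for every $A$. ∎

## 3. Proofs of Theorems 3–6

In this section $C$ denotes various constants, and $K_\ell$ is a Lipschitz rank for $\ell$ near $e(x_*)$.

**A.** The following form of Theorem 2 will be used repeatedly.

**Lemma 2** *Let $(x_*,u_*)$ be a local minimum relative to $V$, and let $c>0$. There are $\epsilon,\eta_0>0$ such that $\nu(x)\ge\eta_0\|w\|_1$ for every disturbed process with $d(x,u)<\epsilon$ and $w$ $c$-unfavorable.*

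*Proof.* Take a multiplier, which exists by Theorem 1. Put $E(t,v)=-\langle p(t),\Delta(t,x_*(t),v)\rangle$, which is nonnegative on $V(t)$. We have
$$\langle p,x'-x_*'\rangle\le k|p|\,|x-x_*|-E(t,u)-c|w| .$$
Integrating, and then integrating by parts, we find
$$c\|w\|_1+\int_a^bE(t,u)\,dt\le\int_a^b\big(k|p|\,|x-x_*|-\langle p,x'-x_*'\rangle\big)\,dt\le C\|x-x_*\|_\infty .\tag{7}$$
So $\|w\|_1$ is small when $d(x,u)$ is.

Let $\eta=c/2$ and $\eta_0=\eta/(1+K_\ell)$, and suppose that $\nu(x)<\eta_0\|w\|_1$. Apply Theorem 2 with $s$ a point of $S$ nearest to $e(x)$, and with $z=s-e(x)$. The resulting process is admissible, has its control in $V$, and is close to $(x_*,u_*)$. Its cost is at most
$$\ell_*+(1+K_\ell)\nu(x)-\eta\|w\|_1<\ell_* .$$
For small $\epsilon$ this contradicts local minimality. ∎

**B.** *Proof of Theorem 3.* Given a process $(x,u)$, let $A=\{t:u(t)\notin V(t)\}$, and set
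$$u^0=u\ \text{ off }A,\qquad u^0=u_*\ \text{ on }A,\qquad w=1_A\,\Delta(t,x,u).\tag{8}$$
When $\|x-x_*\|_\infty$ is small, $(x,u^0,w)$ is a disturbed process, and $w$ is $c$-unfavorable by [SW]. Moreover [SW] gives $|w|\ge c\,e^{-\|k\|_1}$ on $A$. Hence $\int_A(1+|w|)\le C\|w\|_1$.

(a) If $A$ is null, the claim is the assumed minimality. Otherwise Lemma 2 gives $\nu(x)\ge\eta_0\|w\|_1>0$. For an admissible process, this says that $\ell(e(x))-\ell_*\ge\eta_0\|w\|_1$.

(b) Consider a sequence of processes with $\|x-x_*\|_\infty\to0$, and write (7) for the multiplier in the statement. We get $\operatorname{meas}A\to0$, and $E(t,u^0)\to0$ in $L^1$. The function $E(t,\cdot)$ is continuous on the compact set $V(t)$, and vanishes there only at $u_*(t)$. Passing to a.e. convergent subsequences, we see that $u^0\to u_*$ in measure. Thus $d(x,u)\to0$, and (a) applies. This is the familiar way in which strictness improves convergence (compare Visintin, 1984).

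(c) By (7), Theorem 2 applies with $s=e(x)$, $z=0$ and $\eta=c/2$. It gives
$$\ell(e(x))-\ell_*\ge\phi(d(\tilde x,\tilde u))+\tfrac c2\|w\|_1,\qquad d(x,u)\le d(\tilde x,\tilde u)+C\|w\|_1 .$$
One of the two terms in the last sum is at least $d(x,u)/2$, and the claim follows. ∎

**C.** *Proof of Corollary 1.* Let $V=V_\rho$, where $\rho$ is a radius of weak minimality. Let $x^0$ be the integral cost; its costate is the constant $-\lambda_0$. By compactness, $\lambda_0$ is bounded away from zero over all multipliers.

For a multiplier, put $\psi(t,x,u)=\lambda_0L(t,x,u)-\langle p(t),G(t,x)u\rangle$. By [W], the point $u_*(t)$ minimizes $\psi(t,x_*(t),\cdot)$ over $V(t)$. Let $u\in U$ satisfy $|u-u_*(t)|=\rho$. Suppressing the arguments $(t,x_*(t))$, we have
$$\psi(u)-\psi(u_*)\ge\lambda_0\Big[L(u)+L(u_*)-2L\Big(\frac{u+u_*}2\Big)\Big]\ge2c_0 .$$
The constant $c_0>0$ is uniform, by strict convexity, continuity and compactness.

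For $x$ near $x_*(t)$ the difference $\psi(u)-\psi(u_*)$ remains at least $c_0$. Convexity then gives
$$\psi(t,x,u)-\psi(t,x,u_*)\ge c_0|u-u_*|/\rho\qquad(u\in U,\ |u-u_*|\ge\rho).$$
The left side also dominates a multiple of $|L(t,x,u)-L(t,x,u_*)|$, because $p$ and $G$ are bounded. This proves [SW], whatever the value of $x^0$.

Finally, take a sequence of admissible processes that cost no more than $(x_*,u_*)$ and whose original states satisfy $\|x-x_*\|_\infty\to0$. The dynamics do not involve $x^0$. Its contribution to the middle term of (7) is $\lambda_0(x^0(b)-x^0_*(b))$, which is at most $C\|x-x_*\|_\infty$. So (7) remains valid with only the original state on the right.

As in B, it follows that $\|w\|_1\to0$ and that $u^0\to u_*$ in measure. Hence $x^0\to x^0_*$ uniformly, and Theorem 3(a) applies. ∎

**D.** *Proof of Theorem 4.* Choose $0<\rho_j<\rho_*<R_j$, with $\rho_j\uparrow\rho_*$ and $R_j\downarrow\rho_*$. The process is a local minimum relative to $V_{\rho_j}$, but not relative to $V_{R_j}$. By Theorem 3(a), condition [SW] fails for the problem with control set $V_{R_j}$ and $V=V_{\rho_j}$.

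Since $f$ is uniformly continuous and bounded on bounded sets, there must be a multiplier $(\lambda_j,p_j)$ relative to $V_{\rho_j}$, a time $t_j$ and a point $u_j\in U$ such that
$$\rho_j\le|u_j-u_*(t_j)|\le R_j,\qquad\langle p_j(t_j),\Delta(t_j,x_*(t_j),u_j)\rangle\ge-1/j .$$
The normal cone to $V_\rho(t)$ at $u_*(t)$ does not depend on $\rho>0$. By Lemma 1, a subsequence of the $(\lambda_j,p_j)$ converges to a pair that is a multiplier relative to every $V_{\rho_j}$. Any limit point of $(t_j,u_j)$ along this subsequence has the stated properties. ∎

**E.** *Proof of Theorem 5.* The last assertion follows from (i) as in Theorem 3(a).

Assume (i), and let $(x,v,\alpha,\beta)$ solve (1), with $d(x,v)+\|\alpha\|_1$ small. The selections of a bounded measurable multifunction are weakly dense in $L^1$ among those of its closed convex hull. So there are sets $A_j$ and controls $u_j$, equal to $v$ off $A_j$ and lying in $U\setminus V$ on $A_j$, such that
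$$1_{A_j}\to\alpha,\qquad1_{A_j}\Delta(t,x_*,u_j)\to\beta\qquad\text{weakly}.$$

Let $x_j$ be the trajectory of $u_j$ with $x_j(a)=x(a)$. Then
$$\begin{aligned}x_j'-x'={}&(1-1_{A_j})\big(f(t,x_j,v)-f(t,x,v)\big)+1_{A_j}\big(f(t,x_j,u_j)-f(t,x_*,u_j)\big)\\&+(\alpha-1_{A_j})\big(f(t,x,v)-x_*'\big)+\big(1_{A_j}\Delta(t,x_*,u_j)-\beta\big).\end{aligned}$$
The primitives of the last two terms tend to zero uniformly. By Gronwall's lemma,
$$\limsup_j\|x_j-x\|_\infty\le C\|x-x_*\|_\infty\|\alpha\|_1 .$$
Applying (i) to $(x_j,u_j)$ and letting $j\to\infty$, we obtain $\nu(x)\ge(\eta-C\|x-x_*\|_\infty)\|\alpha\|_1$. This gives (ii).

Now assume (ii). We construct a problem all of whose multipliers are strict. Adjoin to (1) a control $\omega\in\mathbb R^{2n}$ with $|\omega|\le\alpha$, and two states that vanish at $a$ and satisfy $y'=\omega$, $(y^0)'=\alpha$. Fix $\eta'\in(0,1)$ with $(2+K_\ell)\eta'<\eta$, and let $(\hat P)$ be the problem
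$$\text{minimize }\ \ell\big(e(x)+\eta'y(b)\big)-\eta'y^0(b)\quad\text{subject to }\ e(x)+\eta'y(b)\in S .$$
It satisfies (H) on its whole control set, about the reference control $(u_*,0,0,0)$.

The reference is a local minimum of $(\hat P)$. Indeed, a nearby admissible process with cost below $\ell_*$ would satisfy $\nu(x)\le(2+K_\ell)\eta'\|\alpha\|_1$. Then (ii) forces $\alpha=0$, hence $\beta=0$ and $\omega=0$, contrary to minimality relative to $V$.

Take any multiplier of $(\hat P)$, and put $\zeta=(p(a),-p(b))$, where $p$ is the costate of $x$. The costates of $y$ and $y^0$ are the constants $-\eta'\zeta$ and $\eta'\lambda_0$. The normalization therefore gives $\lambda_0+|\zeta|\ge1/3$. Test [W] with $v=u_*$, $(\alpha,\beta)=\delta(1,\Delta(t,x_*,u))$ and the best $\omega$. We obtain
$$\langle p(t),\Delta(t,x_*(t),u)\rangle\le-\eta'(\lambda_0+|\zeta|)\le-\eta'/3\qquad\forall u\in U(t)\setminus V(t).$$

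Given a process $(x,u)$ of (P) near the reference, define $u^0$ and $w$ by (8). With $\alpha,\beta,\omega,y,y^0$ all zero, this is a disturbed process for $(\hat P)$. By the last display and the hypothesis on $K$, the disturbance is $c$-unfavorable for a fixed $c>0$, and $|w|$ is bounded below on $A$. The function $\nu$ of $(\hat P)$ at this process is at most $\nu(x)$. Lemma 2 now gives (i). ∎

**F.** *Proof of Theorem 6.* Necessity is clear. For sufficiency, let $I_0,\dots,I_N$ be the intervals into which the $\tau_j$ divide $[a,b]$. Consider the system without controls
$$\sigma'=0,\qquad y'=\sigma_j\,(g_0+u_*g_1)(y)\ \text{ on }I_j .$$
Give it the cost $\ell(e(y))$ and the constraints $e(y)\in S$ and $\sum_j\sigma_j(a)|I_j|=b-a$. The change of time $\chi$ with $\chi(a)=a$ and $\chi'=\sigma_j$ on $I_j$ identifies it with the finite-dimensional problem. So $y=x_*$, $\sigma=(1,\dots,1)$ is a local minimum.

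For any multiplier of this system, $\langle p,x_*'\rangle$ is constant on each $I_j$. The adjoint and transversality conditions for $\sigma$ make these constants equal, which means that $\varphi(\tau_j)=0$. Thus $(\lambda_0,p)$ is a switching multiplier.

Put $g_2=Dg_1g_0-Dg_0g_1$, so that $\varphi'=\langle p,g_2(x_*)\rangle$, and let $\varsigma_j=u_*(\tau_j+)$. By compactness, there are $c_0>0$ and disjoint intervals $W_j\subset(a,b)$ centered at the $\tau_j$ such that, for all multipliers,
$$\varsigma_j\varphi'\ge c_0\ \text{ on }W_j,\qquad u_*\varphi\ge c_0\ \text{ off }\bigcup_jW_j .\tag{9}$$

Suppose there is a sequence of admissible processes $(x,u)$ of cost less than $\ell_*$, with $\|x-x_*\|_\infty\to0$. As in (7), we have $\int\varphi\,(u_*-u)\to0$, and so $\|u-u_*\|_1\to0$.

Let $\bar u$ be the bang-bang control that equals $u_*$ off the $W_j$, switches once in each $W_j$ in the same direction as $u_*$, and has the same integral as $u$ over $W_j$. Its switching times tend to the $\tau_j$. On $W_j$, let $h$ be the primitive of $u-\bar u$ that vanishes at both ends; elsewhere put $h=0$. Then $\varsigma_jh\ge0$ on $W_j$, and $\|h\|_\infty\to0$.

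Apply the transformation of Goh (1966), setting $y(t)=\exp(-h(t)g_1)(x(t))$. We have $e(y)=e(x)$ and $y'=(g_0+\bar ug_1)(y)+w_0$, where
$$w_0=-h\,g_2(y)+o(|h|)\ \text{ on }W_j,\qquad w_0=(u-u_*)g_1(y)\ \text{ elsewhere}.$$

Let $\chi$ be the change of time that takes the $\tau_j$ to the switching times of $\bar u$; it tends to the identity. Then $y\circ\chi$, with the corresponding $\sigma$, is a disturbed process of the auxiliary system, with $w=\chi'\,(w_0\circ\chi)$. By (9) and the equicontinuity of the multipliers, $w$ is eventually $c$-unfavorable for a fixed $c>0$.

Since $\nu=0$ for this process, Lemma 2 gives $w=0$. The process is then admissible for the auxiliary system and has cost less than $\ell_*$, a contradiction. ∎

## 4. Two examples

The first example shows that the converse is false for the adjoint inclusion [A]. Consider the problem of minimizing
$$\int_0^1\big\{u^2-5\min(|x|,|u|)\big\}\,dt\qquad\text{subject to}\quad x'=(u-1)_+,\quad x(0)=0,\quad u\in[-2,2].$$
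Let $x_*=0$ and $u_*=0$. If $|u|\le1$, then $x\equiv0$ and the cost is $\|u\|_2^2$. So we have a weak local minimum with quadratic growth.

The right endpoint is free, so $\lambda_0>0$, and we rescale to $\lambda_0=1$. Both the dynamics and the integrand vanish identically in $x$ when $u=0$. Hence [A] and [T] have the single solution $p\equiv0$. For this costate the function to be maximized is $-u^2$, and the Weierstrass condition is strict on all of $U$.

Nevertheless the minimum is not strong. Let $\rho_1=(5-\sqrt5)/2$ be the smaller root of $u^2=5(u-1)$, and choose $\bar u\in(\rho_1,2]$. Use the control $\bar u$ on $[0,\tau]$, and the constant $(\bar u-1)\tau$ afterwards. The cost is at most
$$\tau\big(\bar u^2-5(\bar u-1)\big)+O(\tau^2),$$
which is negative for small $\tau$.

The Euler form detects this. Here [EA] and [T] read $|p'|\le5$ and $p(1)=0$. For each such $p$,
$$p(t)(u-1)_+-u^2<0\qquad\text{when }0<|u|<\rho_1 .$$
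Theorem 3 gives $\rho_*\ge\rho_1$, and the competitors above give $\rho_*\le\rho_1$. The conclusion of Theorem 4 holds with $p(t)=5(1-t)$, at $t=0$ and $u=\rho_1$.

### A second example

We now show that one strict multiplier is not enough, and that first-order data do not determine which multiplier sets the radius. Keep the same dynamics and control set, and add a free constant state $y$. For a parameter $\gamma\in[0,5]$, minimize
$$\int_0^1u^2\,dt+5\,|x(1)-y^2|-\gamma y^2 .$$
The process $x_*=y_*=u_*=0$ is a weak local minimum. With $\lambda_0=1$, its multipliers relative to $V_1$ are given by the constants $p\in[-5,5]$, the costate of $y$ being zero. They do not depend on $\gamma$, and $p=0$ satisfies the Weierstrass condition strictly on all of $U$.

For a given control the best choice is $y^2=x(1)$, and the cost is then
$$\int_0^1\big\{u^2-\gamma(u-1)_+\big\}\,dt .$$
If $4<\gamma\le5$, the minimum is not strong, and
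$$\rho_*=\tfrac12\Big(\gamma-\sqrt{\gamma^2-4\gamma}\Big).$$
This takes every value in $[\rho_1,2)$. The multiplier in Theorem 4 is $p=\gamma$, selected by a term of second order.

If $\gamma<4$, the integrand is bounded below by a positive constant for $|u|>1$. The process is then a global minimum, and condition (i) of Theorem 5 holds with $V=V_1$, even though the multipliers with $p>4$ violate the Weierstrass condition on $U$. Theorem 5 thus covers cases that Theorem 3 cannot.
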